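# Heterogeneity, Bit by Bit: The Message Size of One-Shot Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-FED scheme of Dennis, Li and Smith clusters federated data in one round, with no coordination between devices. Each device uploads its $k'$ local centers in $\mathbb R^d$. We determine how far this upload can be reduced. Consider a heterogeneous network ($k'\le\sqrt k$) in high dimension, in which each of the $k$ clusters meets about $m$ devices. The optimal message has $\Theta(k'\sqrt{d\log k/m})$ bits if devices can toss their own coins, and $\Theta(k'd)$ bits if they cannot. Both lower bounds hold for noiseless clusters, so no separation assumption avoids them.

Homogeneous networks behave differently. They need no communication when clusters are noiseless, but any positive noise forces $\Omega(\sqrt{kd/m})$ bits, for topological reasons. Under small noise they admit a deterministic protocol with $\tilde O(k^{3/2}\sqrt d)$ bits. Heterogeneity therefore provably shortens randomized messages when $k'\ll\sqrt{k/\log k}$, and provably lengthens deterministic ones.

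## 1 Introduction

Communication is a central constraint in federated learning, which makes one-shot methods attractive. For clustering, Dennis, Li and Smith (2021) proposed $k$-FED. Each device clusters its own data and uploads the local centers. The server decides which centers belong together and returns their labels. Devices need no joint initialization, so they can arrive or fail at any time. The analysis shows that the scheme tolerates weaker separation in *heterogeneous* networks, where a device sees only $k'\le\sqrt k$ of the $k$ clusters.

The two messages in this exchange have very different sizes. A device sends $k'd$ numbers and receives about $k'\log k$ bits. If all devices held a fresh common random seed, they could send short hashes instead. Distributing that seed, however, is the synchronization step that $k$-FED is designed to avoid. We ask how short the upload can be without it, and whether heterogeneity helps.

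The answer depends on the number $m$ of devices that meet each cluster. In the analysis of $k$-FED, spreading a cluster over more devices is purely a penalty. For message size it is a resource, because these devices can share the work of describing the cluster.

**Contributions.** We determine the optimal message size in heterogeneous networks up to absolute constants, jointly in $k'$, $k$, $m$ and $d$, once $d$ is large. The lower bounds apply to all protocols with the interface of $k$-FED. The randomized upper bound is attained by a new protocol, $k$-MATCH. We then compare with *homogeneous* networks, where every device sees every cluster. The table gives bits per device for constant error, constant distance between centers, small positive noise and large $d$.

| | Deterministic | Private coins |
|---|---|---|
| Heterogeneous | $\Theta(k'd)$ | $\Theta\big(k'\sqrt{d\log k/m}\big)$ |
| Homogeneous | $\tilde O(k^{3/2}\sqrt d)$ | $\Omega\big(\sqrt{kd/m}\big)$ and $O\big(k\sqrt{d\log k/m}\big)$ |

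The first row is tight. In the second row, the private-coin bounds match in $d$ and $m$ but not in $k$.

## 2 Background and Related Work

**Federated and Distributed Clustering.** The analysis of $k$-FED uses the separation framework of Kumar and Kannan (2010) and Awasthi and Sheffet (2012). Later work treats poor local solutions (Xu et al., 2024) and unknown numbers of clusters (Goyal et al., 2026). For approximating a clustering objective on $s$ machines, Chen et al. (2016) prove an $\Omega(sk)$ lower bound on total communication, and Awasthi et al. (2019) prove one for separated inputs. These bounds do not grow with the dimension. We know of no earlier dimension-dependent lower bound for the aggregation step of $k$-FED.

**Simultaneous Messages.** Two parties with private coins need $\Theta(\sqrt D)$ bits to let a referee test equality of $D$-bit strings (Ambainis, 1996; Newman and Szegedy, 1996; Babai and Kimmel, 1997). We borrow the row-and-column probes of these protocols. Fischer, Oshman and Zwick (2016) show that roughly $\sqrt{D/m}$ bits each suffice to test whether $m$ strings are all equal, while detecting some equal pair needs roughly $\sqrt D$ bits each. Our server must recover a whole unknown partition of noisy vectors.

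Direct-sum theorems give $\Omega(k'\sqrt D)$ for $k'$ two-party equality tests (Chakrabarti et al., 2001; Jain and Klauck, 2009). Their proofs let the parties draw their inputs independently. Here every cluster is promised to recur, so inputs are correlated, and one cluster might act as a shared seed for the others. We exclude this with a variational choice of prior. It is a product-form relative of the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012).

**Topological Bounds.** Matching two noisy clusters is closely related to triangulating real projective space. Adiprasito, Avvakumov and Karasev (2022) construct triangulations with $\exp(\tilde O(\sqrt d))$ vertices, and our deterministic protocol adapts their set system. Frick et al. (2026) prove an $\exp(\Omega(\sqrt d))$ lower bound by controlling Morse indices with a trace estimate. Our homogeneous lower bound uses their method, and for $k=2$ its topological step also follows from their robust matrix bound. To obtain growth in $k$, we replace their involution by the action of a linear code.

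## 3 $k$-MATCH: Preliminaries and Main Results

We first fix the model, then state the results for heterogeneous and homogeneous networks. All proofs are in Appendix A.

### 3.1 One-Shot Protocols

**Notation.** The rows of $A\in\mathbb R^{n\times d}$ are the data points. They are divided among devices, and also into target clusters $T_1,T_2,\dots$. A *local cluster* is a nonempty intersection of a target cluster with a device. Logarithms and entropies are in base 2 unless stated otherwise. Throughout,
$$k,m\ge2,\qquad 0<\rho\le\tfrac12,\qquad 0\le\eta\le\eta_0:=10^{-5},\qquad D:=d\log(1/\rho).$$
Up to a constant factor, $D$ bits describe a point of the unit ball to precision $\rho$. We write $C_0$ for a sufficiently large absolute constant.

**Definition 1 (Networks).** The class $\mathcal N(k,k',m)$ consists of the networks with the following properties.

1. There are at most $k$ target clusters. Their centers $\mu_r$ lie in the unit ball at mutual distance at least $\rho$, and every point of $T_r$ is within $\eta\rho$ of $\mu_r$.
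2. Every device has at most $k'$ local clusters.
3. Every target cluster meets at least $m$ devices, and there are at most $2mk$ local clusters in all.

The homogeneous class $\mathcal H(k,m)\subseteq\mathcal N(k,k,m)$ consists of the networks with $m$ devices, each of which meets $k$ clusters.

In these networks a device finds its local clusters by thresholding distances. The whole difficulty lies in aggregation.

**Definition 2 (One-shot protocol).** Each device sees its own data, its index, the parameters and its private coins. It gives its points local labels in $[k]$ and sends a $b$-bit message. From the messages, the server computes for each device a map from local labels to global labels in $[k]$.

The *error* on a network is the expected fraction of misclassified points, under the best injective assignment of labels to target clusters. The error on a class is the worst case over its networks.

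This is the interface of $k$-FED. Rounding its local centers to a $(\rho/10)$-net gives a deterministic protocol with no error and $b=O(k'D)$.

### 3.2 $k$-MATCH: Method and Main Result

**Theorem 1 (Main theorem).** *Let $k'\le\sqrt k$ and $D\ge C_0m\log k$. Every one-shot protocol with error at most $1/100$ on $\mathcal N(k,k',m)$ has*
$$b\ \ge\ \frac{k'}{600}\sqrt{\frac{D\log k}{m}}.$$
*If the protocol is deterministic, then $b\ge k'D/10$. Both bounds hold for $\eta=0$, and even if the server is told the number of clusters.*

When $\eta=0$, the matrix $A$ equals its matrix of cluster means $C$. The active separation, inactive separation and proximity conditions of Dennis et al. all scale with $\|A-C\|$, so they hold with arbitrarily large constants. In particular, the message size of $k$-FED is optimal among deterministic protocols.

The hard network arranges clusters in a grid. Some devices hold $k'$ clusters from one row, and others hold one cluster from each of $k'$ rows. The condition $k'\le\sqrt k$ is what allows this grid to fit.

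**Method Description.** Our protocol uses a fixed encoding of vectors as bit strings (Lemma 4). A string consists of $\ell$ *layers*, each layer of $m$ *blocks*, and each block is an $s\times s$ bit matrix. For target error $\varepsilon$ we take
$$\ell=\lceil C_0\log(k/\varepsilon)\rceil,\qquad s=\big\lceil\sqrt{C_0D/(\ell m)}\,\big\rceil.$$

A *probe* of a string picks a block, a row and a column in every layer, uniformly and independently. It records these indices and the bits in that row and column. If two probes pick the same block, the row of the first crosses the column of the second, in a fixed ordering of the probes. They *clash* in that block if their bits at the crossing differ.

Any two probes rarely meet, but a set of $m$ probes has many meetings. The server uses them to find one nearly pure set for each cluster. It then compares every local cluster with these sets.

> **Algorithm 1: $k$-MATCH**
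>
> 1. Each device encodes the mean of each local cluster and sends two independent probes of the encoding.
> 2. For each set $S$ of local clusters with $m\le|S|\le2m$, the server examines the first probes. Let $X(S)$ count the blocks picked by exactly two members of $S$ in which those two clash. Set
> $$\hat\delta(S)=\frac{X(S)}{\Lambda_{|S|}},\qquad \Lambda_j=\frac\ell m\binom j2\Big(1-\frac1m\Big)^{j-2}.$$
> 3. Call $S$ a *team* if $|S|=m$ and $\hat\delta(S)\le0.002$. Choose a maximal family of teams $S_1,S_2,\dots$ with $\hat\delta(S_r\cup S_{r'})>0.1$ for all $r\ne r'$.
> 4. For each local cluster $i$ and each $r$, take the first $m-1$ members of $S_r\setminus\{i\}$. Using the second probes, count the layers in which exactly one of them picks the block of $i$, and that member clashes with $i$. Give $i$ the label $r$ with the smallest count.

If step 3 returns no teams or more than $k$, the output is arbitrary.

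**Theorem 2.** *For all $k'\le k$ and $0<\varepsilon<1/2$, $k$-MATCH has error at most $\varepsilon$ on $\mathcal N(k,k',m)$, and*
$$b=O\Big(k'\sqrt{\tfrac{D\log(k/\varepsilon)}{m}}+k'\log(k/\varepsilon)\log m\Big).$$

For error $1/100$, Theorems 1 and 2 match up to an absolute constant once $D\ge C_0m\log k\log^2m$. Running the protocol with $\varepsilon/(2mk)$ gives exact recovery with probability at least $1-\varepsilon$.

**Scope of the results.**

- *Other local steps.* The proof of Theorem 2 only uses that each local center is within $\eta_0\rho$ of its target center. The protocol can follow the local step of $k$-FED whenever that step is this accurate. It needs to know $\rho$ and $m$.
- *Late devices.* A device that arrives later is labeled by step 4 alone.
- *Running time.* Steps 2 and 3 examine $k^{O(m)}$ sets. We do not have a polynomial-time server that attains the optimal dependence on growing $m$.
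- *Shared coins.* With a common seed independent of the data, the hashes in Lemma 4 give $b=O(k'\log(mk/\varepsilon))$. Theorem 1 thus measures the price of avoiding synchronization.

### 3.3 Homogeneous Networks

If every device holds the same $k$ noiseless points, each can sort them lexicographically, and no message is needed. Any amount of noise changes this.

**Theorem 3.** *Let $k$ be even, $d\ge C_0mk\log^2k$ and $\eta>0$. Every one-shot protocol with error at most $1/100$ on $\mathcal H(k,m)$ has $b=\Omega(\sqrt{kd/m})$. The implied constant is absolute.*

The hard networks have clusters of equal size $n_r$, so $\|A-C\|/\sqrt{n_r}\le\eta\rho\sqrt k$. They therefore meet the conditions of Dennis et al. with any prescribed constants once $\eta$ is small.

**Theorem 4.** *If $\eta\le1/(30k^2\sqrt d)$, there is a deterministic protocol with no error on $\mathcal H(k,m)$ and $b\le k^{3/2}\sqrt d\cdot\mathrm{polylog}(kd/\rho)$.*

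Together, the four theorems compare the best possible protocols in the two regimes.

**Corollary 1.** *Fix $m$, an even $k$, and $k'\le\sqrt k$. Let $\rho=1/2$, let $d\to\infty$, and let $0<\eta\le1/(30k^2\sqrt d)$. Consider the optimal message size for error $1/100$ on $\mathcal N(k,k',m)$, divided by that on $\mathcal H(k,m)$.*

1. *With private coins, this ratio is $O(k'\sqrt{\log k/k})$.*
2. *For deterministic protocols, it is at least $d^{1/2-o(1)}$.*

The comparison is per device, and it keeps the number of devices per cluster comparable.

## 4 Application: Mixtures of Gaussians

The randomized lower bounds do not need adversarial noise. Keep the centers and the allocation to devices from Definition 1, but draw each point of $T_r$ independently from $N(\mu_r,\sigma^2I)$. Average the error over this draw as well.

**Theorem 5.** *For every $\sigma>0$, the private-coin bounds of Theorems 1 and 3 hold, under the same conditions on $d$, $k$, $k'$, $m$ and $\rho$, for protocols with error at most $1/200$ on the corresponding Gaussian networks. Conversely, $k$-MATCH with $\varepsilon=1/400$ attains this error whenever*
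$$\sigma\big(\sqrt d+\sqrt{2\ln(400n)}\big)\le\eta_0\rho.$$

For example, let two devices sample from the same two Gaussians, with variance as small as we like. They still need $\Omega(\sqrt d)$ bits for the server to align their labels.

## 5 Conclusion

In the heterogeneous regime, the upload of $k$-FED is optimal for deterministic devices. Private coins reduce it to $\Theta(k'\sqrt{d\log k/m})$ bits and no further. Two questions remain open. The first is whether the homogeneous cost grows like $\sqrt k$ or like $k$. The second is whether a polynomial-time server can attain the $1/\sqrt m$ saving.

## A Proofs

### A.1 Proving Theorem 1 (Main Theorem)

We prove the randomized bound in three parts.

1. Given a protocol, we choose a prior on centers that has high entropy, yet makes messages hard to predict from side information (Lemma 1).
2. We hide random permutations in a network drawn from this prior, and show that the messages reveal little about them (Lemma 2).
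3. We show that an accurate clustering reveals much about them (Lemma 3).

**Lemma 1.** *Let $\mathcal X_1,\dots,\mathcal X_{k'}$ be sets of size $2^{D_0}$. Let $\Gamma_1,\dots,\Gamma_K$ be randomized maps on $\prod_i\mathcal X_i$, each with at most $2^B$ outputs. For every $\lambda>0$ there are distributions $\pi_i$ on $\mathcal X_i$ with the following properties.*

*(a) $\sum_iH(\pi_i)\ge k'D_0-\lambda B$.*

*(b) Let $(y_i,V_i)$, $i\in[k']$, be independent finitely valued pairs with $y_i\sim\pi_i$. Let $M_z=\Gamma_z(y_1,\dots,y_{k'})$, computed with fresh coins. Then*
$$\frac1K\sum_zI(M_z;V_1,\dots,V_{k'})\le\frac1\lambda\sum_iI(y_i;V_i).$$

*Proof.* For a product distribution $\pi$ of the input, put
$$\Phi(\pi)=\sum_iH(\pi_i)-\frac\lambda K\sum_zH_\pi(M_z).$$
By compactness, $\Phi$ has a maximizer $\pi$ among product distributions. Comparing it with the uniform distribution gives (a).

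In (b), the posterior $\pi^V$ of the input given $V=(V_i)_i$ is again a product distribution. Therefore
$$0\ \ge\ \mathbb E\,\Phi(\pi^V)-\Phi(\pi)=-\sum_iI(y_i;V_i)+\frac\lambda K\sum_zI(M_z;V).\qquad\square$$

**The hard network.** By a volume argument, the unit ball contains at least $2^D$ points at mutual distance at least $\rho$. Choose among them disjoint sets $\mathcal X_1,\dots,\mathcal X_{k'}$ of size $2^{D_0}$, where $D_0=\lfloor D-\log k'\rfloor\ge D/2$.

Put $K=k'\lfloor k/k'^2\rfloor$. Then $k'K\le k$ and $K\ge\max\{2,k',k/(2k')\}$. Hence $K^3\ge2K^2\ge k$.

Draw a $k'\times K$ grid of independent entries $x_{i,j}\sim\pi_i$, with $\pi_i$ chosen below. Draw independent uniform permutations $\psi_1,\dots,\psi_{k'}$ of $[K]$. There are two kinds of devices.

- *Reference devices.* Split each row into fixed groups of $k'$ entries. Each group is held by $m$ devices, each with one copy of each entry, in order.
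- *Query devices.* Device $z\in[K]$ holds $m$ copies of $y_{z,i}:=x_{i,\psi_i(z)}$ for each $i$, in row order. Write $y_z=(y_{z,i})_i$.

Target clusters are the sets of equal points. Every outcome belongs to $\mathcal N(k,k',m)$ with $\eta=0$, and has $2mk'K$ points.

The *transcript* of a reference device is its message together with its $k'$ local labels. The transcript $M_z$ of query device $z$ is its message together with the local label of one uniformly chosen copy of each $y_{z,i}$. A transcript takes at most $2^B$ values, where
$$B=b+k'\log k.$$
Let $W_i$ collect the reference transcripts of row $i$, so that $H(W_i)\le mKB/k'$. Write $W=(W_i)_i$, $M=(M_z)_z$ and $\psi=(\psi_i)_i$.

The randomized maps $\Gamma_z:y_z\mapsto M_z$ depend only on the protocol. We take the $\pi_i$ from Lemma 1 with $\lambda=k'D_0/(300B)$.

**Lemma 2.** $I(\psi;W,M)\le mKB/\lambda$.

*Proof.* Since $\psi$ is independent of $W$, we have $I(\psi;W,M)=I(\psi;M\mid W)\le I(M;\psi,W)$.

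Fix a shift $t$ and order the query devices as $t+1,\dots,t+K$, modulo $K$. Define
$$V_i^{t,j}=\big(\psi_i(t+\cdot),\ W_i,\ y_{t+1,i},\dots,y_{t+j-1,i}\big).$$
Earlier transcripts are generated from earlier inputs with independent coins. The chain rule and data processing therefore give
$$I(M;\psi,W)\le\sum_{j=1}^KI\big(M_{t+j};V_1^{t,j},\dots,V_{k'}^{t,j}\big).\tag{1}$$

For fixed $j$, the pairs $(y_{t+j,i},V_i^{t,j})$ are independent across $i$, because each reference device sees only one row. Their laws do not depend on $t$, because $\psi_i(t+\cdot)$ is a uniform permutation independent of row $i$ and of $W_i$. As $t$ varies, $\Gamma_{t+j}$ runs through all $K$ maps. Averaging (1) over $t$ and applying Lemma 1(b) gives
$$I(M;\psi,W)\le\frac1\lambda\sum_i\sum_jI(y_{j,i};V_i^{0,j}).$$

Finally, $y_{j,i}$ is independent of $(\psi_i,y_{1,i},\dots,y_{j-1,i})$. Hence
$$\sum_jI(y_{j,i};V_i^{0,j})=\sum_jI(y_{j,i};W_i\mid\psi_i,y_{1,i},\dots,y_{j-1,i})\le H(W_i).$$
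Summing over $i$ proves the lemma. $\square$

**Lemma 3.** *If the error is at most $1/100$, then $I(\psi;W,M)\ge0.02\,k'K\log K$.*

*Proof.* We first bound repeated entries. Let $p_i$ be the $\pi_i$-mass of the points with probability above $2^{-D_0/2}$. There are at most $2^{D_0/2}$ such points, so
$$H(\pi_i)\le1+p_iD_0/2+(1-p_i)D_0.$$
By Lemma 1(a), the average of the $p_i$ is at most $1/150+2/D_0$. An entry of row $i$ equals another entry with probability at most $p_i+K2^{-D_0/2}$. For large $C_0$, the expected fraction of repeated entries is thus at most $0.01$.

The number $\kappa$ of clusters is determined by the indicators that an entry equals an earlier one. With $h_2$ the binary entropy, subadditivity and concavity give
$$H(\kappa)\le k'K\,h_2(0.01)\le0.09\,k'K.$$

Each entry already has a sampled query copy. Also sample one of its $m$ reference copies uniformly. The global labels of all sampled copies can be computed from $(W,M,\kappa)$ and independent coins. Let $\hat\psi_i(z)$ be a position in row $i$ whose reference label equals the label of the sampled copy of $y_{z,i}$. If there is none, choose it arbitrarily.

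Call an entry *bad* if it is repeated or if one of its two sampled copies is misclassified. Each point is sampled with probability $1/m$, independently of the run of the protocol. So the expected fraction of bad entries is at most $0.01+0.02$.

Good entries have distinct labels. The estimate for a good entry is therefore right unless a bad entry has the same reference label. Each bad entry spoils at most one good entry in this way. Hence the expected fraction of wrong values $\hat\psi_i(z)$ is at most $0.06$.

Fano's inequality, applied to each value, together with concavity gives
$$H(\psi\mid\hat\psi)\le k'K\big(h_2(0.06)+0.06\log K\big)\le0.39\,k'K\log K.$$
On the other hand, $H(\psi)=k'\log K!\ge\frac12k'K\log K$. The lemma follows from $I(\psi;W,M)\ge I(\psi;\hat\psi)-H(\kappa)$. $\square$

*Proof of Theorem 1, randomized bound.* Lemmas 2 and 3 give
$$0.02\,k'K\log K\le\frac{300\,mKB^2}{k'D_0}.$$
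Using $D_0\ge D/2$ and $\log K\ge\frac13\log k$, we obtain $B\ge\frac{k'}{300}\sqrt{D\log k/m}$. Since $D\ge C_0m\log k$, the term $k'\log k$ in $B$ is at most half of this bound. $\square$

*Proof of Theorem 1, deterministic bound.* Suppose $b<k'D/10$. Use two query devices. To a tuple $x\in\prod_i\mathcal X_i$ attach the message and the local labels that each of them would produce on $m$ copies of $x$. There are at most $2^{2b+2k'm\log k}$ such signatures. For large $C_0$, some signature is therefore shared by more than $2^{k'+k'D_0/2}$ tuples.

At most $2^{k'+k'D_0/2}$ tuples differ from a given one in at most $k'/2$ coordinates. So two tuples $x,x'$ share a signature and differ in more than $k'/2$ coordinates.

Let $m$ reference devices hold $x$, and let $m$ more hold $x'$. In one network the query devices hold $m$ copies of $x$ and of $x'$, respectively. In a second network they are swapped. Since $2k'\le k$, both networks belong to $\mathcal N(k,k',m)$. They have the same number of clusters, and they produce identical labels.

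Take a coordinate $i$ with $x_i\ne x_i'$. Pair the $m$ points in that coordinate of the first query device with the $m$ reference copies of $x_i$. Each pair lies in one cluster in the first network and in two clusters in the second. It thus contains a misclassified point in at least one network. There are more than $mk'/2$ disjoint pairs, and each network has $4mk'$ points. One network therefore has error above $1/16$. $\square$

### A.2 Correctness of $k$-MATCH

The encoding uses the hash of Datar et al. (2004), reduced modulo 2 as in Boufounos (2012).

**Lemma 4.** *For every $L\ge C_0D$ there is a map from the ball of radius 2 to $\{0,1\}^L$ with the following property. Points at distance at most $2\eta_0\rho$ have relative Hamming distance at most $0.001$. Points at distance at least $\rho/2$ have relative Hamming distance at least $0.3$.*

*Proof.* Round each point to an $\eta_0\rho$-net of size $2^{O(D)}$. For $g\sim N(0,I)$ and $U$ uniform on $[0,1]$, hash a net point $\theta$ to
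$$\lfloor4\langle g,\theta\rangle/\rho+U\rfloor\bmod2.$$
Two net points get different bits with probability $\mathbb E\,\mathrm{dist}(t,2\mathbb Z)$, where $t\sim N(0,v^2)$ and $v=4\|\theta-\theta'\|/\rho$.

For near pairs, this probability is at most $v\le16\eta_0$. For far pairs, $v\ge1$. Since $\mathrm{dist}(t,2\mathbb Z)\ge(1-\cos\pi t)/\pi$, the probability is then at least $(1-e^{-\pi^2/2})/\pi>0.31$.

Take $L$ independent hashes. By Hoeffding's inequality and a union bound over pairs of net points, some outcome has all relative distances within $0.0005$ of their expectations. Fix that outcome. $\square$

*Proof of Theorem 2.* A probe has $\ell(2s+\lceil\log(ms^2)\rceil)=O(\sqrt{D\ell/m}+\ell\log m)$ bits, which gives the message size.

Let $\delta_{ij}$ be the relative Hamming distance between the encodings of local clusters $i$ and $j$. It is at most $0.001$ within a target cluster and at least $0.3$ otherwise. Let $\delta(S)$ be its average over the pairs in $S$.

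*The estimates are accurate.* In one layer, a given pair from $S$ picks a common block, which no other member picks, with probability $\frac1m(1-\frac1m)^{|S|-2}$. Given this event, the crossing is a uniform position in the layer. Hence $\mathbb E\,\hat\delta(S)=\delta(S)$.

For $m\le|S|\le2m$ we have $\Lambda_{|S|}\ge\ell m/(4e^2)$. The count $X(S)$ depends on at most $2\ell m$ independent choices, one per member and layer. Changing one choice changes $X(S)$ by at most 2. McDiarmid's inequality gives
$$\Pr\big[|\hat\delta(S)-\delta(S)|>0.001\big]\le2e^{-\Omega(\ell m)}.$$
There are at most $(ek)^{2m}$ sets. So with probability at least $1-\varepsilon/2$, all estimates are within $0.001$. Condition on first probes for which this holds.

*Step 3 selects one team per cluster.* Any $m$ local clusters from one target cluster form a team. Conversely, suppose a fraction $f$ of a team $S$ lies outside its most frequent target cluster. Then $0.3f\le\delta(S)\le0.003$, so $f\le0.01$.

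Let $S,S'$ be teams. If they have the same majority cluster, outsiders make up at most $0.02$ of $S\cup S'$, and so $\delta(S\cup S')\le0.041$. Otherwise at least $(0.99m)^2$ of the fewer than $2m^2$ pairs in the union join different clusters, and so $\delta(S\cup S')\ge0.147$. The threshold $0.1$ separates these cases.

*Step 4 assigns the right label.* The second probes are independent of the teams. Each count in step 4 is a sum of $\ell$ independent indicators. Its mean is $\ell(1-1/m)^{m-1}$ times the average of $\delta_{ij}$ over the $m-1$ chosen members $j$.

At most a fraction $0.02$ of these members are outsiders. The average is thus at most $0.021$ for the correct team, and at least $0.294$ for any other. Since $(1-1/m)^{m-1}\ge1/e$, Hoeffding's inequality shows that $i$ is mislabeled with probability at most $ke^{-\Omega(\ell)}\le\varepsilon/2$. This holds for each local cluster, whatever its size. $\square$

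### A.3 The Lower Bound for Homogeneous Networks

We reduce to a two-party problem and then bound the cost of that problem topologically.

Put $h=k/2$, and let $d_0$ be the largest power of two with $d_0\le d$. Let $\mathcal S=(S^{d_0-1})^h$, with distance $\max_i\|u_i-v_i\|$. By the Gilbert–Varshamov bound for linear codes, there is a subgroup $G\le\{\pm1\}^h$ of order $2^r$, with $r\ge0.18h$, whose distinct elements differ in at least $h/4$ coordinates. It acts freely and isometrically on $\mathcal S$ by sign changes.

In the *alignment problem*, Alice holds $u\in\mathcal S$ and Bob holds $v\in\mathcal S$. They are promised that $\mathrm{dist}(v,gu)\le4\eta\rho$ for some $g\in G$. Using private coins, they send messages from finite sets $\mathcal A$ and $\mathcal B$ to a referee, who must output $g$.

**Lemma 5.** *A protocol as in Theorem 3 solves the alignment problem with probability at least $0.68$. Its message sets satisfy $|\mathcal A|\le2^B$ and $|\mathcal B|\le2^{mB}$, where $B=b+k\log k$.*

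*Proof.* Alice simulates device 1, which holds $m-1$ copies of each point $\frac34e_i\pm\frac14u_i$, $i\in[h]$. Bob simulates the other $m-1$ devices, each of which holds one copy of each point $\frac34e_i\pm\frac14v_i$. Points are listed by index and sign. With Alice's points as centers, this network belongs to $\mathcal H(k,m)$.

Alice sends her device's message and the local labels of one random copy of each "$+$" point. Bob sends his devices' messages, the index of a random one of them, and its local labels for the "$+$" points.

The referee runs the server. It guesses $g_i=1$ exactly when the two sampled points with index $i$ get the same global label. This guess is right if both points are correctly classified.

There are $2k(m-1)$ points, each sampled with probability at most $1/(m-1)$. The expected number of wrong guesses is therefore at most $2k/100=0.04h$. By Markov's inequality, fewer than $h/8$ guesses are wrong with probability at least $0.68$. In that case the nearest element of $G$ is $g$. $\square$

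Let $w_i\in H^1(\mathcal S/G;\mathbb F_2)$ be the first Stiefel–Whitney class of the line bundle $(\mathcal S\times\mathbb R)/G$, where $g$ acts on $\mathbb R$ by $g_i$.

**Lemma 6.** *Some product of $r(d_0-1)$ of the classes $w_i$, with repetitions allowed, is nonzero.*

*Proof.* Order the coordinates so that $G$ projects isomorphically onto the first $r$. For $j\ge r$, put $Z_j=(S^{d_0-1})^j/G$. Then $Z_r=(\mathbb RP^{d_0-1})^r$, whose cohomology is
$$\mathbb F_2[w_1,\dots,w_r]/(w_1^{d_0},\dots,w_r^{d_0}).$$

The projection $Z_{j+1}\to Z_j$ is the sphere bundle of $d_0$ copies of one line bundle. The class of that line bundle is $\sum_{i\in J}w_i$ for some $J\subseteq[r]$. Because $d_0$ is a power of two, the mod-2 Euler class of the sphere bundle is
$$\Big(\sum_{i\in J}w_i\Big)^{d_0}=\sum_{i\in J}w_i^{d_0}=0.$$
By the Gysin sequence, each projection induces an injection in cohomology. Hence $\prod_{i\le r}w_i^{d_0-1}\ne0$ on $Z_h=\mathcal S/G$. $\square$

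The next lemma follows the Morse-theoretic strategy of Frick et al. (2026). We use three facts from Milnor (1963).

- A bounded smooth function can be approximated by Morse functions, uniformly everywhere and in $C^2$ on a given compact set (Corollary 6.8).
- A lower bound on the number of negative Hessian eigenvalues at all critical points in a compact set survives small $C^2$ perturbations (Lemma 22.4).
- A compact regular superlevel set of a Morse function is homotopy equivalent to a CW complex with one cell per critical point. The dimension of the cell is the number of positive Hessian eigenvalues (Theorem 3.5 and the remark after it).

**Lemma 7.** *Suppose the alignment problem is solved with probability at least $0.68$. Put $\alpha=24\ln(|\mathcal A||G|)$ and $\beta=24\ln(|\mathcal B||G|)$. Then every product of more than $\alpha\beta$ of the classes $w_i$ vanishes.*

*Proof.* *Step 1: a continuous equivariant map.* Cover $\mathcal S$ by finitely many open balls of radius $2\eta\rho$, and fix a subordinate partition of unity. Let each party replace its input by the center of a ball, drawn according to this partition. The resulting message distributions $p_u,q_v$ are continuous in $u,v$. On inputs $(u,gu)$ the drawn centers satisfy the promise, so the referee still outputs $g$ with probability at least $0.68$.

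Define distributions on $\mathcal A\times G$ and $\mathcal B\times G$, and a matrix $R$, by
$$P_u(a,g)=\frac{p_{gu}(a)}{|G|},\qquad Q_u(a',g')=\frac{q_{g'u}(a')}{|G|},$$
$$R_{(a,g),(a',g')}=\Pr[\text{the referee outputs }gg'\text{ on }(a,a')].$$
Then $P_u^\top RQ_u\ge0.68$. Mix each of $P_u,Q_u$ with the uniform distribution, giving the latter weight $0.01$. They now have full support, and $P_u^\top RQ_u>0.66$.

Let $G$ act on these distributions by translating the second coordinate. The map $u\mapsto(P_u,Q_u)$ is equivariant, and the form $P^\top RQ$ is invariant. For $t\ne1$ in $G$, the rows of $R$ indexed by $(a,g)$ and $(a,gt)$ sum to at most 1 in each entry. Therefore
$$P^\top RQ\le\tfrac12\quad\text{whenever some }t\ne1\text{ fixes }P.\tag{2}$$

*Step 2: an energy function.* On the product of the two open simplices, with entropies in nats, define
$$F(P,Q)=P^\top RQ+\frac{H(P)}\alpha+\frac{H(Q)}\beta+\tau\Big(\sum_x\ln P(x)+\sum_{x'}\ln Q(x')\Big).$$
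Choose $\tau>0$ so small that $F\ge0.65$ on the compact image of $\mathcal S$.

The function $F$ is smooth and invariant. Its last term is negative and makes all superlevel sets compact. The two entropy terms total at most $1/12$. Hence $P^\top RQ>1/2$ on $\{F>0.6\}$. By (2), $G$ acts freely there, so $U=\{F>0.6\}/G$ is a smooth manifold.

*Step 3: the Hessian.* Write a tangent vector as $(\sqrt{\alpha P}\,\xi,\sqrt{\beta Q}\,\zeta)$, with entrywise operations. The last term of $F$ is concave, so the Hessian is at most
$$2\xi^\top E\zeta-\|\xi\|^2-\|\zeta\|^2,\qquad E=\sqrt{\alpha\beta}\ \mathrm{diag}(\sqrt P)\,R\,\mathrm{diag}(\sqrt Q).$$
The nonnegative eigenvalues of this form correspond to the singular values of $E$ that are at least 1. The entries of $R$ lie in $[0,1]$, so $\|E\|_F^2\le\alpha\beta$. Thus the Hessian of $F$ has at most $\alpha\beta$ nonnegative eigenvalues at every point.

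*Step 4: Morse theory.* Approximate $F$ on $U$ by a Morse function $F'$, uniformly within $0.01$ and closely in $C^2$ on the compact set $\{F\ge0.61\}/G$. Choose a regular value $c\in(0.63,0.64)$, and put $Y=\{F'\ge c\}$.

The set $Y$ is compact and contains the image of $\mathcal S/G$. Each of its critical points has at most $\alpha\beta$ positive Hessian eigenvalues. So $H^j(Y;\mathbb F_2)=0$ for $j>\alpha\beta$.

By equivariance, the $G$-cover $\mathcal S\to\mathcal S/G$ is pulled back from the $G$-cover of $Y$. Every $w_i$ is therefore pulled back from $Y$, which proves the lemma. $\square$

*Proof of Theorem 3.* Since $\log|G|\le B$, Lemmas 5–7 give
$$r(d_0-1)\le\alpha\beta=O(mB^2).$$
Here $r\ge0.09k$ and $d_0-1\ge d/4$, so $B=\Omega(\sqrt{kd/m})$. For $d\ge C_0mk\log^2k$, the term $k\log k$ in $B$ is at most half of this bound. $\square$

### A.4 A Deterministic Protocol for Homogeneous Networks

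*Proof of Theorem 4.* Put $\omega=\rho/(k^2\sqrt d)$. The *gap* of a unit vector $w$ is $\min_{r\ne r'}|\langle w,\mu_r-\mu_{r'}\rangle|$. Moving every center by at most $t$ changes any gap by at most $2t$.

A uniform unit vector satisfies $\Pr[|\langle w,x\rangle|<t\|x\|]\le t\sqrt d$. For a fixed tuple of centers, its gap is thus at least $\omega$ with probability at least $1/2$.

The admissible tuples have an $(\omega/4)$-net, consisting of admissible tuples, of size at most $(1+8/\omega)^{kd}$. Let $s$ be the least integer with $s^2>kd\log(1+8/\omega)$. By a union bound, there are $s^2$ directions such that every net tuple has gap at least $\omega$ along one of them. Every admissible tuple then has gap at least $\omega/2$ along one of them. Fix these directions and arrange them in an $s\times s$ array.

Local means are within $\omega/30$ of the centers, so each device estimates every gap to within $\omega/15$. A device sends:

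1. for every row, the direction with the largest estimated gap, and the order of its local means along that direction;
2. the row containing its best direction overall, and the order of its local means along every direction in that row.

This takes $O(s(k\log k+\log s))$ bits.

To match device $z$ with device 1, the server takes the row sent in full by device 1 and the direction that $z$ chose in that row. Both devices have reported their order along this direction. Each of the two choices loses at most $2\omega/15$ in true gap. The gap of the direction is therefore at least
$$\omega/2-4\omega/15>\omega/15.$$
So both reported orders agree with the order of the true centers, and matching by rank is correct. $\square$

### A.5 Mixtures of Gaussians

*Proof of Theorem 5.* The proofs of the two lower bounds use a protocol only on their hard networks. Given a protocol for Gaussian networks, let each device first add independent $N(0,\sigma^2I)$ noise to its points, using private coins.

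On the networks of Section A.1, this produces exactly a Gaussian network. On the networks of Lemma 5, the number of points is fixed and each is within $\eta\rho$ of its center. For small enough $\eta>0$, the result is then within total variation distance $1/200$ of a Gaussian network. In both cases the error is at most $1/100$, so the lower bounds apply.

For the converse, Gaussian concentration shows that all $n$ points lie within $\eta_0\rho$ of their centers with probability at least $1-1/400$. On this event, Theorem 2 applies. $\square$
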